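\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\def\cT{\mathcal T}
\def\cK{\mathcal K}
\def\cR{\mathcal R}
\def\cS{\mathcal S}

\begin{document}

\title[The Last-Place Paradox and Monotone Ranking Methods]{The Last-Place Paradox and Monotone Ranking Methods in Tournaments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A ranking method suffers from the last-place paradox if, in a tournament where the players are not all tied, deleting a player ranked last (alone or jointly) can change the set of players ranked first. We study methods that are natural (a perfect tournament gets its obvious ranking), neutral (names do not matter) and monotone (a better result never costs a player ground against any rival). We prove that such a method suffers from the paradox if it ever ranks a player strictly above an opponent who beat that player. No continuity, additivity or restriction on ties is assumed, and the theorem already holds for single round robins. There it characterizes the top cycle: a natural, neutral and monotone method that avoids the paradox ties all players on a common cycle of victories, and its winners are exactly the top cycle. For neutral and strictly monotone methods on repeated round robins, we also show that deleting the last player can send the sole winner to last place and, under the long tournament property of Ch\`eze and Fieux, can reverse the whole ranking.
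\end{abstract}

\maketitle

\section{Introduction.}

Suppose that a championship is over and that a player at the bottom of the table is disqualified. The matches of this player are cancelled and the table is recomputed. Ch\`eze and Fieux \cite{CF} showed that the remaining players may then appear in exactly the opposite order. This \emph{inversion paradox} goes back to Fishburn \cite{Fishburn} in the case of scoring rules. By the main theorem of \cite{CF}, it affects every natural method that is reducible by Condorcet tournaments and has the long tournament property. That paper closes by asking which property should be given up.

This question leaves room for a positive answer. Reducibility asks a method to disregard certain cycles of results, and many methods, such as those of Markov and Kemeny, do not. An organizer might also settle for a modest guarantee, namely that a disqualification at the bottom never changes who receives the trophy. We call a failure of this guarantee the \emph{last-place paradox}.

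In this article we show that even this guarantee is out of reach, unless the method is almost useless. We keep naturalness and replace the two other hypotheses of \cite{CF} by two basic requirements of a competition: the names of the players do not matter (\emph{neutrality}), and a better result never hurts (\emph{monotonicity}). Theorem~\ref{thm:main} states that
\begin{quote}
\emph{a natural, neutral and monotone method that avoids the last-place paradox never ranks a player strictly above an opponent who beat that player.}
\end{quote}
The guarantee concerns first place only, but the conclusion concerns the whole table: every cycle of victories has to be declared a tie. For single round robins, Theorem~\ref{thm:tc} deduces that the winners are exactly the top cycle, and that the ranking by strongly connected components is the finest method available. In almost every large round robin, such a method ties all the players.

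The last-place paradox is milder than an inversion, and the instance given by Theorem~\ref{thm:main} may involve ties. In Section~\ref{sec:strict} we assume strict monotonicity, allow repeated matches, and obtain paradoxes in which first and last place are held by single players, including the full inversion.

Deletions have mostly been studied for particular families of methods. Kondratev, Ianovski and Nesterov \cite{KIN} treat scoring rules and the deletion of a unanimous loser. Young \cite{Young} characterizes Kemeny's rule by conditions that include independence from the first and last candidates, but not the monotonicity used here. Smith \cite{Smith} shows that elimination procedures based on scores are not monotone. The impossibility theorem of Csat\'o \cite{Csato} concerns a different independence property, with a fixed set of players.

The closest earlier result that we know is due to Bouyssou \cite[Proposition~2]{Bouyssou}. He considers rankings built by repeatedly choosing a class of players and deleting it. He proves that the ranking cannot be monotone if the choice procedure is local, neutral and monotonic, satisfies Aizerman's condition and refines the uncovered set. We need neither of the last two assumptions, we constrain only the winners after a deletion, and we obtain a characterization. On the other hand, we delete one player rather than a whole class, so our theorem does not contain his. The top cycle has also been characterized by consistency of choice, by Bordes \cite{Bordes}, and by strategyproofness, by Brandt and Lederer \cite{BL}.

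\subsection{Notations and definitions.}
We want to treat single round robins, repeated round robins and free schedules at once. We therefore summarize the matches between two players by a \emph{record}.

\begin{definition}
A \emph{format} is a partially ordered set $\Omega$ of records in which any two elements have a common upper bound, together with an order-reversing involution $\omega\mapsto-\omega$ and a distinguished record $v$ such that $v>-v$.

A \emph{tournament} $\cT$ on a finite set of players assigns a record $\cT(P,Q)\in\Omega$ to each ordered pair of distinct players, with $\cT(Q,P)=-\cT(P,Q)$. We say that $P$ \emph{beats} $Q$ if $\cT(P,Q)\geq v$. We write $\cT-Z$ for the tournament obtained by deleting the player $Z$.
\end{definition}

\begin{example}
In an \emph{$m$-fold round robin}, each pair plays $m$ matches without draws, and a record is the number of wins minus the number of losses. Thus $\Omega=\{-m,-m+2,\ldots,m\}$, and $v$ is its least positive element. The reader may keep in mind the \emph{single round robin}, where $m=1$.

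In a \emph{free schedule}, a record is a pair $(w,l)$ counting wins and losses. Here $(w,l)\leq(w',l')$ means $w\leq w'$ and $l\geq l'$, and $-(w,l)=(l,w)$. One can take $v=(1,0)$, or any other pair with $w>l$. Point differences give the format $\Omega=\mathbb Z$, with $v=1$.
\end{example}

Unless stated otherwise, the format is fixed. A \emph{ranking method} assigns a weak order $\succeq$ on the players to every tournament of the format. We write $\succ$ for its strict part and $\sim$ for ties. A player $P$ is a \emph{winner} if $P\succeq Q$ for all $Q$, and is \emph{last} if $Q\succeq P$ for all $Q$. The tournament is \emph{completely tied} if every player is a winner.

The \emph{perfect tournament} with order $(P_1,\ldots,P_n)$ is given by $\cT(P_i,P_j)=v$ for $i<j$. For $n\geq3$, we denote by $\cK(P_1,\ldots,P_n)$ the tournament with the same records, except that $P_n$ has the record $v$ against $P_1$.

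To \emph{raise $P$ against $Q$} is to replace $\cT(P,Q)$ by a larger record, leaving the other pairs alone. The same operation \emph{lowers} $Q$ against $P$.

\begin{definition}
A ranking method is
\begin{itemize}
\item[-] \emph{natural} if the perfect tournament with order $(P_1,\ldots,P_n)$ always gets the ranking $P_1\succ\cdots\succ P_n$;
\item[-] \emph{neutral} if renaming the players of a tournament renames them in the same way in its ranking;
\item[-] \emph{monotone} if raising a player $P$ preserves all relations of the form $P\succeq R$ and all relations of the form $P\succ R$;
\item[-] \emph{strictly monotone} if raising $P$ turns each relation $P\succeq R$, with $R\neq P$, into $P\succ R$.
\end{itemize}
\end{definition}

Naturalness comes from \cite{CF}. The other properties are classical, see \cite{Rubinstein,Bouyssou}.

\begin{definition}
The \emph{last-place paradox} occurs in a tournament $\cT$ if $\cT$ is not completely tied and has a last player $Z$ such that $\cT$ and $\cT-Z$ have different sets of winners. A method is \emph{stable} if this never happens.
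\end{definition}

Completely tied tournaments are exempt because their last players are also winners.

\begin{definition}
A method \emph{overrules} the victory of $Y$ over $X$ in a tournament if $Y$ beats $X$ and $X\succ Y$.
\end{definition}

\subsection{Some classical methods.}\label{sec:methods}
In a round robin, the \emph{Borda method} ranks the players by their number of wins. When all scores are $1$--$0$, the Massey and Colley methods give the same ranking as it does. This method is natural, neutral and strictly monotone, but not stable.

The \emph{Kemeny method} selects the linear orders that minimize the total margin of the overruled victories. An optimal order remains optimal when its last player is deleted, which makes this method the obvious candidate for avoiding the paradox. However, it is not monotone, even where the optimal order is unique.

\begin{example}\label{ex:kemeny}
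Take five players and point differences. Give the margin $10$ to the victories $P_1\to P_2$, $P_1\to P_4$, $P_3\to P_4$ and $P_3\to P_5$. Give the margins $4$, $2$ and $1$ to $P_2\to P_3$, $P_5\to P_1$ and $P_4\to P_5$, respectively. The other margins are zero. The cycle $P_1P_2P_3P_5$ costs at least $2$, and the only order of cost $2$ is
$$P_1\succ P_2\succ P_3\succ P_4\succ P_5.$$
Now let $P_4$ beat $P_2$ by $10$. The cycles $P_2P_3P_4$ and $P_1P_4P_5$ share no arc, so every order costs at least $4+1$. The only order of cost $5$ is
$$P_3\succ P_5\succ P_1\succ P_4\succ P_2.$$
The additional victory has put $P_4$ behind $P_5$.
\end{example}

Finally, call a format \emph{decisive} if each record $\omega$ satisfies $\omega\geq v$ or $\omega\leq-v$. This is the case of $m$-fold round robins with $m$ odd. In such a format, the \emph{component method} sets $P\succeq Q$ when $P=Q$ or a chain of victories leads from $P$ to $Q$. Its classes are the strongly connected components of the graph of victories. Its first class is called the \emph{top cycle}, and the members of the top cycle beat all the players outside it.

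\section{The last-place paradox.}

\subsection{A general result.}
We first collect some facts that are used throughout.

\begin{remark}\label{rem:basic}
Consider a neutral and monotone method.
\begin{enumerate}
\item Lowering a player $Q$ preserves all relations $R\succeq Q$ and all relations $R\succ Q$. This is the contrapositive of monotonicity for the inverse operation. If the method is strictly monotone, lowering $Q$ turns $R\succeq Q$ into $R\succ Q$ for $R\neq Q$.
\item Any record can be changed into any other by raising it and then lowering it, through a common upper bound. Hence a change of the records within a set of players can be carried out by successive raises within this set.
\item A tournament that is invariant under a cyclic permutation of all its players is completely tied, since its set of winners is invariant too.
\item If $P$ is raised against $Q$ in a completely tied tournament, then $P$ is a winner and $Q$ is last in the new tournament. If the method is strictly monotone, $P$ is the only winner and $Q$ is the only last player.
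\end{enumerate}
\end{remark}

\begin{lemma}\label{lem:dom}
Suppose that $\cT(P,Q)\geq\cT(Q,P)$ and that $\cT(P,R)\geq\cT(Q,R)$ for all $R\neq P,Q$. A neutral and monotone method gives $P\succeq Q$. If one of the inequalities is strict and the method is strictly monotone, it gives $P\succ Q$.
\end{lemma}

\begin{proof}
Let $\cT^*$ be obtained by exchanging the names of $P$ and $Q$. By assumption, we can pass from $\cT^*$ to $\cT$ by raising $P$ and lowering $Q$. If $Q\succ P$ in $\cT$, then $P\succ Q$ in $\cT^*$ by neutrality, hence $P\succ Q$ in $\cT$, which is absurd. In the strict case, $Q\succeq P$ in $\cT$ gives $P\succeq Q$ in $\cT^*$ and then $P\succ Q$ in $\cT$, which is again absurd.
\end{proof}

Our main result is the following impossibility theorem.

\begin{theorem}\label{thm:main}
In any format, consider a natural, neutral and monotone ranking method. If it overrules a victory in a tournament with $N$ players, then the last-place paradox occurs in a tournament with at most $\max(N,5)$ players.

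In particular, a natural, neutral, monotone and stable method ties any two players who lie on a common cycle of victories.
\end{theorem}

The second assertion follows from the first by going around the cycle. To prove the first, we assume until the end of Section~\ref{sec:proof} that the method is natural, neutral and monotone, that it overrules a victory with $N$ players, and that it is stable on tournaments with at most $\max(N,5)$ players. All the tournaments used in the proof respect this bound.

The idea is to look at an overruled victory in a tournament of minimal size. There, stability lets us rearrange most of the results without changing who is first and who is last. This freedom shows that a player whose victory is overruled cannot have a second victory. We then build a tournament in which such a player does have one.

\begin{lemma}\label{lem:cw}
A player who beats all the others is the only winner.
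\end{lemma}

\begin{proof}
We use induction on the number of players, the case of one player being trivial. Call the player $X$, and start from a perfect tournament with $X$ in front. By naturalness, $X$ is the only winner.

Suppose that $X$ is the only winner and that we raise $P$ against $Q$, with $P,Q\neq X$. We still have $X\succ Q$, so the new tournament is not completely tied and $X$ is not last. Delete a last player. By induction, $X$ is the only winner after this deletion. By stability, $X$ was also the only winner before it.

In this way we can give arbitrary values to the records between the players other than $X$. Finally, we raise the records of $X$ from $v$ to their required values.
\end{proof}

\subsection{Overruled victories in tournaments of minimal size.}
Let $n\leq N$ be the least number of players of a tournament in which a victory is overruled. Lemma~\ref{lem:cw} gives $n\geq3$.

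\begin{definition}
A tournament with $n$ players is \emph{critical} for $(X,Y)$ if $Y$ beats $X$, if $X$ beats all the players other than $Y$, and if $X\succ Y$. The players other than $X$ and $Y$ are called \emph{ordinary}.
\end{definition}

Suppose that the victory of $Y$ over $X$ is overruled in a tournament with $n$ players. Raising $X$ against the ordinary players, where necessary, preserves $X\succ Y$. This produces a critical tournament in which the records of $Y$ are unchanged.

\begin{lemma}\label{lem:critical}
In a tournament that is critical for $(X,Y)$, the only winner is $X$ and the only last player is $Y$. The tournament remains critical after any change of the records between ordinary players.
\end{lemma}

\begin{proof}
We prove the first assertion under weaker assumptions. Let $\cT$ have $n$ players, let $Y$ beat $X$, and let $X$ beat all the players other than $Y$. Assume only that
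\begin{equation}\label{eq:weak}
X\text{ is not last}\qquad\text{and}\qquad Y\text{ is not a winner.}
\end{equation}
Then $\cT$ is not completely tied. Suppose that an ordinary player $Z$ is last, and let $W$ be a winner of $\cT-Z$. By stability, $Y$ is not a winner of $\cT-Z$, so either $W=X$ or $X$ beats $W$. By the minimality of $n$, no victory is overruled in $\cT-Z$. Hence $Y\succeq X\succeq W$ there, so $Y$ is a winner of $\cT-Z$, a contradiction.

Thus $Y$ is the only last player, and $\cT$ is critical. By Lemma~\ref{lem:cw}, the only winner of $\cT-Y$ is $X$. By stability, the same is true of $\cT$.

Now raise an ordinary player $P$ against an ordinary player $Q$ in a critical tournament. Before the change we have $P\succ Y$ and $X\succ Q$, and monotonicity preserves both relations. The new tournament therefore satisfies \eqref{eq:weak}, so it is critical. Remark~\ref{rem:basic}(2) completes the proof.
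\end{proof}

\begin{lemma}\label{lem:two}
In any tournament with $n$ players, a player who beats at least two opponents is ranked at least as high as each opponent he or she beats.
\end{lemma}

\begin{proof}
Suppose that $Y$ beats two players $X$ and $Q$, and that $X\succ Y$. Make the tournament critical for $(X,Y)$ without changing the records of $Y$. For each ordinary player $R\neq Q$, replace $\cT(Q,R)$ by $\cT(Y,R)$. By Lemma~\ref{lem:critical}, $Y$ is the only last player of the resulting tournament, so $Q\succ Y$.

On the other hand, $Y$ beats $Q$, we have $\cT(Y,X)\geq v>-v\geq\cT(Q,X)$, and $Y$ and $Q$ have the same records against everybody else. Lemma~\ref{lem:dom} gives $Y\succeq Q$, a contradiction.
\end{proof}

\subsection{Proof of the general result.}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take a tournament that is critical for $(X,Y)$. Raising $X$ and lowering $Y$ preserve $X\succ Y$. We may thus assume that $\cT(Y,X)=v$ and that every ordinary player beats $Y$. We distinguish three cases.

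\medskip\noindent\emph{Case $n\geq5$.}
Choose three ordinary players $A$, $B$, $C$. By Lemma~\ref{lem:critical}, we may arrange that $A$ beats $B$ and $C$ and that $B$ beats $C$, and we then have $X\succ A$. Lower $A$ against $Y$ so that $Y$ beats $A$. The relation $X\succ A$ is preserved. In the new tournament,
$$A\text{ beats }B\text{ and }C,\qquad B\text{ beats }C\text{ and }Y,\qquad Y\text{ beats }A\text{ and }X.$$
Lemma~\ref{lem:two} gives $A\succeq B\succeq Y\succeq X$, a contradiction.

\medskip\noindent\emph{Case $n=3$.}
Let $A$ be the ordinary player. We have $X\succ A$ by Lemma~\ref{lem:critical}, and this remains true when $\cT(A,Y)$ is lowered to $v$. The resulting tournament comes from the cycle $Y\to X\to A\to Y$ with three records $v$ by raising, if necessary, $X$ against $A$. By Remark~\ref{rem:basic}(3) and (4), $X$ is a winner and $A$ is last. Since $X\succ A$, stability implies that $X$ is still a winner when $A$ is deleted. This contradicts naturalness, because $\cT(Y,X)=v$.

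\medskip\noindent\emph{Case $n=4$.}
Let $A$ and $B$ be the ordinary players. We first bring all the records to $\pm v$ while keeping the tournament critical.

By Lemma~\ref{lem:critical}, we may let $A$ beat $B$. Lower $\cT(A,Y)$ to $v$. The relation $X\succ A$ is preserved, and Lemma~\ref{lem:two} gives $A\succeq Y$, so the tournament is still critical. Do the same with the roles of $A$ and $B$ exchanged. Next lower $\cT(X,A)$ to $v$. The relation $A\succ Y$ is preserved, and Lemma~\ref{lem:two} gives $X\succeq A$, so the tournament is again critical. Do the same for $\cT(X,B)$, and finally set $\cT(A,B)=v$. We have reached $\cK(X,A,B,Y)$. By Lemma~\ref{lem:critical} and neutrality,
\begin{equation}\label{eq:K4}
\text{the only winner of }\cK(P_1,P_2,P_3,P_4)\text{ is }P_1.
\end{equation}

We refute \eqref{eq:K4} with five players. Remark~\ref{rem:basic}(4) and stability give the following rule.
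\begin{itemize}
\item[$(*)$] If $\cT$ is completely tied and $P$ is not a winner of $\cT-Q$, then $\cT$ remains completely tied when $P$ is raised against $Q$.
\end{itemize}
Let $\cS_0$ be the tournament on $\{0,1,2,3,4\}$ in which $i$ has the record $v$ against $i+1$ and $i+2$ modulo $5$. (Bouyssou's example \cite{Bouyssou} is also built on a neighbour of this tournament.) It is completely tied by Remark~\ref{rem:basic}(3). We reverse three results in turn, each time changing a record from $-v$ to $v$.
\begin{enumerate}
\item We have $\cS_0-0=\cK(1,2,3,4)$, in which $2$ is not a winner by \eqref{eq:K4}. Let $2$ beat $0$. By $(*)$, the resulting tournament $\cS_1$ is completely tied.
\item The tournament $\cS_1-1$ is perfect with order $(2,3,4,0)$, so $3$ is not one of its winners. Let $3$ beat $1$. By $(*)$, the resulting tournament $\cS_2=\cK(2,3,4,0,1)$ is completely tied.
\item We have $\cS_2-0=\cK(2,3,4,1)$, in which $1$ is not a winner by \eqref{eq:K4}. Let $1$ beat $0$. By $(*)$, the resulting tournament $\cS_3$ is completely tied.
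\end{enumerate}
But $\cS_3$ is obtained from the perfect tournament with order $(2,3,4,1,0)$ by raising $1$ against $2$. Naturalness and monotonicity give $1\succ0$ in $\cS_3$, a contradiction.
\end{proof}

\subsection{Application to round robins.}
In a decisive format, Theorem~\ref{thm:main} determines the winners of every tournament.

\begin{theorem}\label{thm:tc}
Consider a decisive format, for example the single round robin. The component method is natural, neutral, monotone and stable. Conversely, for every method with these four properties,
\begin{enumerate}
\item[i.] each relation $P\succeq Q$ given by the component method is also given by this method;
\item[ii.] the set of winners of each tournament is its top cycle.
\end{enumerate}
\end{theorem}

\begin{proof}
The component method is clearly natural and neutral. Suppose that a victory of $Q$ over $P$ is turned into a victory of $P$ over $Q$. A shortest chain starting at $P$ does not use the arc $Q\to P$, and a shortest chain ending at $P$ does not use the arc $P\to Q$. So $P$ still reaches everybody it reached, and nobody new reaches $P$. This proves monotonicity. Deleting a player outside the top cycle leaves the top cycle unchanged, which proves stability.

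Now take any method with the four properties. Assertion i follows from Theorem~\ref{thm:main}, and shows that all members of the top cycle are winners. We prove ii by induction on the number $n$ of players. Let $C$ be the top cycle of $\cT$ and let $j=|C|$. There is nothing to prove if $j=n$, so assume that $j<n$.

It suffices to show that $\cT$ is not completely tied. Indeed, a last player $Z$ then lies outside $C$. The top cycle of $\cT-Z$ is $C$, and we conclude by induction and stability.

Suppose then that $\cT$ is completely tied. By Lemma~\ref{lem:cw}, whose proof uses only the four properties, we have $j>1$. Hence $j\geq3$. By Camion's theorem (see \cite{Moon}), a strongly connected tournament on at least three vertices has a Hamiltonian cycle. We can thus number the players so that $C=\{P_1,\ldots,P_j\}$ and $P_1\to\cdots\to P_j\to P_1$ is a cycle of victories.

Lower to $v$ the records along this cycle, and those of the members of $C$ against the other players. Then, by successive raises, give all remaining pairs their records in the perfect tournament with order $(P_1,\ldots,P_n)$. The top cycle is $C$ throughout. Each step raises some $P$ against some $Q$, and is of one of two kinds.
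\begin{itemize}
\item[-] If $Q\in C$, then after the step $Q$ is a winner, and is also last by Remark~\ref{rem:basic}(4). The tournament remains completely tied.
\item[-] If $P,Q\notin C$, then by induction $P$ is not a winner once $Q$ is deleted. The tournament remains completely tied by $(*)$.
\end{itemize}
The final tournament is therefore completely tied. But it is obtained from the perfect tournament by raising $P_j$ against $P_1$, so it has $P_j\succ P_n$, a contradiction.
\end{proof}

\begin{remark}
Decide the matches of a single round robin with $n$ players by independent fair coins. If the top cycle is not the whole field, then some $k$ players beat all the others, with $0<k<n$. This has probability at most
$$\sum_{k=1}^{n-1}\binom nk2^{-k(n-k)},$$
which tends to $0$ exponentially fast. With $20$ players, a natural, neutral, monotone and stable method declares a twenty-way tie in more than $99.99\%$ of all tournaments.
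\end{remark}

\subsection{Some remarks about the hypotheses.}
The following methods for single round robins all overrule a victory. They show that none of the four properties can be omitted in Theorem~\ref{thm:main}, and that its bound $\max(N,5)$ cannot be replaced by $\max(N,4)$.

\smallskip
$\bullet$ The Borda method has all the properties except stability.

\smallskip
$\bullet$ To give up neutrality, fix a priority order on the names and use the pivot method of \cite{ACN} with this order. The player with the highest priority is the pivot. Those who beat the pivot are placed above it, the others below it, and both groups are ranked recursively. This method is natural.

It is monotone by induction. Reversing a result that involves the pivot moves its opponent from one group to the other, which does no harm to the new victor. Reversing any other result affects at most the order inside one group. Deleting the last player changes nothing in the order of the others. Indeed, either this player is the pivot and only the upper group remains, or induction applies to the lower group.

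\smallskip
$\bullet$ To give up monotonicity, rank first the bipartisan set, that is, the support of the optimal strategy in the zero-sum game with payoff matrix $\cT$. Rank the other players recursively. This method is natural and neutral. It is stable because deleting players outside the bipartisan set does not change this set, see \cite{Laslier}. In $\cK(1,2,3,4)$ it gives $1\sim2\sim4\succ3$, although $3$ beats $4$.

\smallskip
$\bullet$ For at most four players, the four properties are compatible with overruled victories. Every strongly connected tournament on four players can be written as $\cK(P_1,P_2,P_3,P_4)$ in exactly one way. Rank it $P_1\succ P_2\succ P_3\succ P_4$, and use the component method elsewhere. Naturalness, neutrality and stability are immediate. For monotonicity, it remains to examine the six reversals in $\cK(1,2,3,4)$:
$$\begin{array}{c|c@{\qquad}c|c}
\text{new result}&\text{new ranking}&\text{new result}&\text{new ranking}\\ \hline
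1\text{ beats }4&1\succ2\succ3\succ4&3\text{ beats }2&1\succ3\succ2\succ4\\
2\text{ beats }1&2\succ1\sim3\sim4&4\text{ beats }3&1\sim2\sim4\succ3\\
3\text{ beats }1&2\succ3\succ4\succ1&4\text{ beats }2&4\succ1\succ2\succ3
\end{array}$$
In each case the new victor loses no ground and the new loser gains none. If we also declare every tournament with five or more players completely tied, we obtain a method with all the properties except naturalness.

\section{Inversion with strictly monotone methods.}\label{sec:strict}
The difficulty in Theorem~\ref{thm:main} is that a method may use ties to escape. Strict monotonicity removes this possibility. In richer formats, short arguments then give stronger paradoxes for every number $n\geq3$ of players.

\subsection{From first place to last place.}

\begin{theorem}\label{thm:firstlast}
Suppose that the format contains records $o<v<v'$ with $-o=o$, as the free schedule and the four-fold round robin do. Consider a neutral and strictly monotone method. For every $n\geq3$, there is a tournament with $n$ players that has a single winner and a single last player, and in which the former becomes the only last player when the latter is deleted.
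\end{theorem}

\begin{proof}
For $k\geq3$, let $\cR_k$ be the tournament on $P_1,\ldots,P_k$ in which $P_i$ has the record $v$ against $P_{i+1}$, with indices modulo $k$, and all other pairs have the record $o$. Let $\cR_2$ have the single record $o$. These tournaments are completely tied by Remark~\ref{rem:basic}(3).

Obtain $\cT$ from $\cR_n$ by raising the record of $P_{n-1}$ against $P_n$ to $v'$. By Remark~\ref{rem:basic}(4), $P_{n-1}$ is the only winner and $P_n$ is the only last player. The tournament $\cT-P_n$ is obtained from $\cR_{n-1}$ by raising $P_1$ against $P_{n-1}$, from $-v$ to $o$ if $n\geq4$, and from $o$ to $v$ if $n=3$. Its only last player is therefore $P_{n-1}$.
\end{proof}

The same tournament works for all these methods. In a free schedule with $o=(0,0)$, $v=(1,0)$ and $v'=(2,0)$, it has only $n+1$ matches. For $n=3$ it is an inversion paradox.

\subsection{The full inversion.}
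Consider now a method defined on $m$-fold round robins for all $m$. The sum of two round robins on the same players is obtained by adding their records and their numbers of rounds. Following \cite{CF}, the method has the \emph{long tournament property} if the following holds. Whenever $\cT_1$ and $\cT_2$ are sums of perfect single round robins and the ranking of $\cT_2$ has no ties, $\cT_1+k\cT_2$ has the same ranking as $\cT_2$ for all large $k$.

\begin{theorem}\label{thm:inv}
Consider a method that is neutral and strictly monotone on $m$-fold round robins for every $m$, and that has the long tournament property. For every $n\geq3$ and every linear order $\tau$ on $P_1,\ldots,P_{n-1}$, there is a tournament ranked $P_1\succ\cdots\succ P_n$ whose ranking becomes $\tau$ when $P_n$ is deleted. In particular, the inversion paradox occurs with $n$ players.
\end{theorem}

\begin{proof}
For $1\leq j\leq n-1$, take the two perfect single round robins with orders
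$$(P_1,\ldots,P_j,P_n,P_{j+1},\ldots,P_{n-1})\quad\text{and}\quad(P_{n-1},\ldots,P_1,P_n).$$
Let $\cT_2$ be the sum of these $2(n-1)$ tournaments. The records between $P_1,\ldots,P_{n-1}$ are zero, and $\cT_2(P_i,P_n)=2(n-i)$. By Lemma~\ref{lem:dom}, $\cT_2$ is ranked $P_1\succ\cdots\succ P_n$.

Let $\cT_1$ be the perfect single round robin whose order is $\tau$ followed by $P_n$. For large $k$, the tournament $\cT_1+k\cT_2$ is ranked $P_1\succ\cdots\succ P_n$. Once $P_n$ is deleted, each player has the record $1$ against those who come later in $\tau$. By Lemma~\ref{lem:dom}, the ranking is then $\tau$.
\end{proof}

\section{Conclusion.}
The theorem of \cite{CF} suggests looking for a robust method among those that are not reducible by Condorcet tournaments, or that lack the long tournament property. Theorem~\ref{thm:main} shows that neither concession is enough to protect the winners. An organizer who wants a natural method must accept at least one of four things: the names or seeds of the players affect the ranking, a better result can cost a player ground, every cycle of victories is a tie, or a disqualification in last place can change the winners.

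Two questions remain open here. The first concerns ties. Our notion of stability applies to each player who shares last place, and Lemma~\ref{lem:critical} uses this. We do not know what happens if the whole last class must be deleted at once and the rest of the ranking is required to be unchanged. Up to reversing all results, this is the setting of \cite{Bouyssou}. The second is a version of the question about probabilities raised in \cite{CF}. Among natural, neutral and monotone methods that usually name a single winner, how rare can the last-place paradox be in a random round robin?

\begin{thebibliography}{99}

\bibitem{ACN} N.~Ailon, M.~Charikar, A.~Newman, Aggregating inconsistent information: ranking and clustering, \emph{J. ACM} \textbf{55} (2008), no.~5, article 23.

\bibitem{Bordes} G.~Bordes, Consistency, rationality and collective choice, \emph{Rev. Econom. Stud.} \textbf{43} (1976), 451--457.

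\bibitem{Bouyssou} D.~Bouyssou, Monotonicity of `ranking by choosing': a progress report, \emph{Soc. Choice Welf.} \textbf{23} (2004), 249--273. See also the author's erratum on the proof of Proposition~2 (2006).

\bibitem{BL} F.~Brandt, P.~Lederer, Characterizing the top cycle via strategyproofness, arXiv:2108.04622.

\bibitem{CF} G.~Ch\`eze, E.~Fieux, The inversion paradox and ranking methods in tournaments, arXiv:2503.02429.

\bibitem{Csato} L.~Csat\'o, An impossibility theorem for paired comparisons, arXiv:1612.00186.

\bibitem{Fishburn} P.~C.~Fishburn, Inverted orders for monotone scoring rules, \emph{Discrete Appl. Math.} \textbf{3} (1981), 27--36.

\bibitem{KIN} A.~Y.~Kondratev, E.~Ianovski, A.~S.~Nesterov, How should we score athletes and candidates: geometric scoring rules, arXiv:1907.05082.

\bibitem{Laslier} J.-F.~Laslier, \emph{Tournament Solutions and Majority Voting}, Springer, 1997.

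\bibitem{Moon} J.~W.~Moon, \emph{Topics on Tournaments}, Holt, Rinehart and Winston, 1968.

\bibitem{Rubinstein} A.~Rubinstein, Ranking the participants in a tournament, \emph{SIAM J. Appl. Math.} \textbf{38} (1980), 108--111.

\bibitem{Smith} J.~H.~Smith, Aggregation of preferences with variable electorate, \emph{Econometrica} \textbf{41} (1973), 1027--1041.

\bibitem{Young} H.~P.~Young, Condorcet's theory of voting, \emph{Amer. Polit. Sci. Rev.} \textbf{82} (1988), 1231--1244.

\end{thebibliography}

\end{document}
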